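# THE WORST-CASE COMPLEXITY OF TRUST CYLINDERS: CURVATURE AND THE EXPONENT 8/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DCI method of Bielschowsky and Gomes keeps its iterates in a trust cylinder whose radius is proportional to the projected gradient. We ask how the cylinder, and the rule that shrinks it, affect the number of iterations needed to bring the projected gradient below $\epsilon$. We assume bounded data with Lipschitz second derivatives, regular constraints, restorations proportional to the infeasibility, exact Hessians, and exact trust region steps of bounded length. If the constraints are curved in every tangent direction, the initial cylinder is thin and no second order correction is used, then DCI needs $O(\epsilon^{-8/5})$ iterations. On every such feasible set of dimension at least nine, some objective and some admissible run attain this order. The exponent is caused by the shrinking rule, and a simpler rule lowers it to $3/2$. In dimension at least six, a single tangent direction of zero curvature raises the worst case to order $\epsilon^{-2}$. So does using the second order correction at every step.

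**Key words.** equality constrained optimization, trust cylinders, worst-case complexity, Whitney extension.

**AMS subject classifications.** 65K05, 90C30, 90C60

## 1. Introduction.

This paper is about a method for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$. Let $L(x,\lambda)=f(x)+\lambda^Th(x)$, let $\lambda(x)$ be the least squares multiplier, and let $P(x)$ be the orthogonal projector onto the null space of the Jacobian $\nabla h(x)$. The projected gradient is $g_p(x)=P(x)\nabla f(x)=\nabla_xL(x,\lambda(x))$.

The *dynamic control of infeasibility* (DCI) of Bielschowsky and Gomes [2] uses neither a merit function nor a filter. It takes trust region steps tangent to the constraints and confines them to a *trust cylinder* $\|h(x)\|\le2\rho$, where $\rho$ is of order $\rho_{max}\|g_p\|$. The factor $\rho_{max}$ is halved when a restoration gives back too much of the recent decrease of the Lagrangian.

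The cylinder was introduced to control feasibility, but it has a side effect. On a curved constraint, a tangent step $\delta$ changes $h$ by about $\|\delta\|^2$, so the cylinder restricts the step to a length of order $(\rho_{max}\|g_p\|)^{1/2}$. This is the step length typical of cubic regularization [13]. *Does the cylinder make DCI faster than the trust region method inside it?*

We answer this for the version of DCI with exact Hessians and exact subproblem solutions, under the smoothness and regularity hypotheses H1–H3 of Section 3. Let $N(\epsilon)$ be the number of iterations made before $\|g_p\|\le\epsilon$. Its worst-case order is as follows.

| Constraints | Variant of DCI | Order | Sharp for |
|---|---|---|---|
| curved (hypothesis H4) | original update, small initial $\rho_{max}$, no correction | $\epsilon^{-8/5}$ | $n-m\ge9$ |
| curved (hypothesis H4) | new update, no correction | $\epsilon^{-3/2}$ | $n-m\ge9$ |
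| one direction of zero curvature | original update | $\epsilon^{-2}$ | $n-m\ge6$ |
| any | original update, second order correction at every step | $\epsilon^{-2}$ | $n-m\ge6$ |

Each lower bound holds for *every* constraint of the stated kind. The worst case is taken over objectives, starting points and the choices that the algorithm leaves free. Spheres and Stiefel manifolds are curved.

The exponent $8/5$ arises as follows. With a small fixed $\rho_{max}$, the method needs $O(\rho_{max}^{-1/2}\epsilon^{-3/2})$ iterations. The original update can keep halving $\rho_{max}$ when there is no need to, and the lowest value it can reach before $\|g_p\|\le\epsilon$ has order exactly $\epsilon^{1/5}$.

We know of no earlier complexity bound for DCI or for its extension in [15]. Bounds exist for its relatives: inexact restoration [3], trust funnels [8], and the first order method of Gratton and Toint [10], which also compares $\|h\|$ with $\|g_p\|$ and needs $O(\epsilon^{-2})$ iterations. The best bound known for (1.1) with second derivatives is $O(\epsilon^{-3/2})$, which is the optimal order without constraints [4]. Dimou and O'Neill [9] reach it with a cubic model, and Pei, Wang, Fu and Li [14] with a homogenized subproblem. Both use a merit function. On curved constraints, our new update reaches it with a plain quadratic model, the classical ratio test and no merit function.

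Several of our tools come from earlier work. Unconstrained trust region methods can be modified to attain the exponent $3/2$ [11, 12]. In particular, Jiang et al. [12] impose a radius and a regularization proportional to $\|\nabla f\|^{1/2}$, and show that each step either decreases $f$ enough or contracts the gradient. Lemma 3.4 adapts that alternative. Building slow examples by interpolating prescribed iterates is the technique of Cartis, Gould and Toint [5, 6]. Their examples for Newton's method have Hessians that are Lipschitz along the path of the iterates. To fit long runs into a small piece of a given manifold, with globally Lipschitz Hessians, we also use the idea behind Whitney's function that is not constant on an arc of critical points [17].

Section 2 states the algorithm and Section 3 proves the upper bounds. The lower bounds for curved constraints are in Section 4, and the remaining ones in Section 5. Section 6 lists what is left open.

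## 2. The DCI algorithm.

We write $x_k$ for the point that follows the $k$th vertical step and $x_k^+$ for the point that follows the $k$th horizontal step. Put

$$\lambda_k=\lambda(x_k),\quad L_k=L(x_k,\lambda_k),\quad \gamma_k=\|g_p(x_k)\|,\quad n_p(x)=\frac{\|g_p(x)\|}{1+\|\nabla f(x)\|}.$$

The horizontal decrease and the subsequent vertical increase of the Lagrangian are

$$D_k=L_k-L(x_k^+,\lambda_k),\qquad V_k=L_{k+1}-L(x_k^+,\lambda_k).$$

With $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$, the horizontal subproblem is

$$\text{minimize } q(\delta)=\nabla f(x_k)^T\delta+\tfrac12\delta^TB_k\delta\quad\text{subject to }\nabla h(x_k)\delta=0,\ \|\delta\|\le\Delta. \tag{2.1}$$

Norms are Euclidean, or the induced operator norms. The parameters satisfy $0<\eta_1\le1/2$, $0<\alpha_R<1$ and $0<\Delta_{min}\le\alpha_R\Delta_{max}$.

**ALGORITHM 2.1.** *Iteration $k$ of DCI.*

1. *Vertical step.* From $x_{k-1}^+$ (from the starting point if $k=0$), take zero or more restoration steps to reach $x_k$, and choose $\rho_k$, so that
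$$\|h(x_k)\|\le\rho_k,\qquad 10^{-4}n_p(x_k)\rho_{max}\le\rho_k\le n_p(x_k)\rho_{max}.$$
2. *Convergence test.* If $\gamma_k=0$, stop.
3. *Update.* If $k=0$, set $L_{ref}\leftarrow L_0$. Otherwise:
   - if $V_{k-1}\ge\frac12[L_{ref}-L(x_{k-1}^+,\lambda_{k-1})]$, halve $\rho_{max}$;
   - then, if $V_{k-1}>\frac12D_{k-1}$, set $L_{ref}\leftarrow L_k$.
4. *Horizontal step.* Choose $\Delta\in[\Delta_{min},\Delta_{max}]$. Let $\delta$ be a global solution of (2.1) and let $x_+=x_k+\delta$. If
$$\|h(x_+)\|\le2\rho_k\quad\text{and}\quad L_k-L(x_+,\lambda_k)\ge\eta_1|q(\delta)|,$$
set $x_k^+=x_+$. Otherwise replace $\Delta$ by $\alpha_R\Delta$ and solve (2.1) again.

This is Algorithm 2.1 of [2] with exact Hessians, exact subproblem solutions and a cap on $\Delta$. The *second order correction* of [2] adds $-\nabla h(x_k)^\dagger(h(x_k+\delta)-h(x_k))$ to $x_+$, where $\dagger$ denotes the pseudoinverse. It is not used unless we say so.

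We also study the following replacement for step 3.

> 3′. Add $\rho_k^{3/2}$ to a counter that starts at zero. If the counter is at least $1$, halve $\rho_{max}$ and reset the counter to zero.

Let $R_k$ be the value of $\rho_{max}$ used in step 1 of iteration $k$. Under either rule, $R_k/2\le R_{k+1}\le R_k$. Define $N(\epsilon)=\min\{k:\gamma_k\le\epsilon\}$. At that iteration we also have $\|h(x_k)\|\le R_0\epsilon$.

For the original rule, let $E_k$ be the value of $L_{ref}-L_k$ after step 3 of iteration $k$. Then $E_0=0$ and

$$E_{k+1}=\begin{cases}0&\text{if }V_k>D_k/2,\\ E_k+D_k-V_k&\text{otherwise.}\end{cases} \tag{2.2}$$

In particular, $E_k\ge0$. We say that $k$ *triggers a halving* if $R_{k+2}=R_{k+1}/2$. This happens exactly when

$$V_k\ge\tfrac12(E_k+D_k). \tag{2.3}$$

Finally, let $\delta_k$ be the accepted solution of (2.1), $\Delta_k$ its radius and $q_k=q(\delta_k)$. By [7, Corollary 7.2.2], there is $\mu_k\ge0$ such that $B_k+\mu_kI$ is positive semidefinite on the null space of $\nabla h(x_k)$ and

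$$g_p(x_k)+P(x_k)B_k\delta_k=-\mu_k\delta_k,\qquad\mu_k(\Delta_k-\|\delta_k\|)=0. \tag{2.4}$$

Put $\omega_k=\mu_k\|\delta_k\|$. These conditions and the Cauchy decrease give

$$|q_k|\ge\tfrac12\mu_k\Delta_k^2=\tfrac12\omega_k\Delta_k,\qquad |q_k|\ge\tfrac12\gamma_k\min\{\gamma_k/\|B_k\|,\Delta_k\}. \tag{2.5}$$

## 3. Upper bounds.

Let $\mathcal T=\{x:\|h(x)\|\le r_0\}$, with $2R_0\le r_0$. Since $n_p\le1$, all the points $x_k$ and $x_k^+$ lie in $\mathcal T$. Let $\Omega$ be an open convex set containing $\mathcal T$ and all the trial points that step 4 can produce from $\mathcal T$. We use four hypotheses.

**H1** (Smoothness). On $\Omega$, $|f|$ and the first and second derivatives of $f$ and $h$ are bounded by $\xi$, and the second derivatives are $\xi$-Lipschitz.

**H2** (Regularity). On $\mathcal T$, $\nabla h$ has full row rank and $\|\nabla h^\dagger\|\le\xi$.

**H3** (Restoration). Step 1 terminates, and $\|x_{k+1}-x_k^+\|\le\xi\|h(x_k^+)\|$.

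**H4** (Curvature). There is $\kappa>0$ such that $\|h(x+\delta)-h(x)\|\ge\kappa\|\delta\|^2$ whenever $x\in\mathcal T$, $\nabla h(x)\delta=0$ and $\|\delta\|\le\Delta_{max}$.

For $h(x)=\|x\|^2-1$, H4 holds with $\kappa=1$. For the Stiefel constraint $X^TX=I_p$ it holds with $\kappa=p^{-1/2}$. In both cases $\Delta_{max}$ is arbitrary.

In this section, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\xi$, $r_0$, the parameters of step 4 and, when H4 is assumed, $\kappa$. The phrase "$R_0$ is small" means that $R_0$ is below such a constant. By H1 and H2, the maps $\lambda$, $P$, $g_p$ and

$$W(x)=P(x)\nabla_{xx}^2L(x,\lambda(x))P(x)$$

are bounded and Lipschitz on $\mathcal T$. Moreover,

$$cR_k\gamma_k\le\rho_k\le R_k\gamma_k. \tag{3.1}$$

We start with three estimates of the horizontal decrease. The first corresponds to Lemma 3.2 of [2].

**LEMMA 3.1.** *Under H1–H3, with or without the correction, step 4 terminates and*

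$$D_k\ge c\gamma_k\min\{\gamma_k,\sqrt{\rho_k}\}, \tag{3.2}$$
$$D_k\ge c\omega_k\min\{\sqrt{\omega_k},\sqrt{\rho_k}\}, \tag{3.3}$$
$$D_k\ge c\mu_k\min\{\mu_k^2,\rho_k\}. \tag{3.4}$$

*Proof.* On tangent vectors, $q$ is the second order Taylor polynomial of $L(x_k+\cdot,\lambda_k)-L_k$. The correction is $O(\|\delta\|^2)$ and orthogonal to $g_p(x_k)$. Hence a trial step with radius $\Delta$ satisfies

$$\|h(x_+)\|\le\rho_k+C\Delta^2,\qquad|L(x_+,\lambda_k)-L_k-q(\delta)|\le C\Delta^3.$$

It can be rejected only if $\Delta\ge c\min\{\sqrt{\rho_k},|q(\delta)|^{1/3}\}$. By the Cauchy decrease this fails for small $\Delta$, so the loop ends.

Either $\Delta_k\ge\Delta_{min}$, or the radius $\Delta_k/\alpha_R$ was rejected. The optimal value $|q(\delta)|$ is nondecreasing in the radius, so in both cases

$$\Delta_k\ge c\min\{\sqrt{\rho_k},|q_k|^{1/3}\}.$$

Combined with (2.5), this gives $\Delta_k\ge c\min\{\sqrt{\rho_k},\sqrt{\omega_k}\}$ and $\Delta_k\ge c\min\{\sqrt{\rho_k},\mu_k\}$. Since $D_k\ge\eta_1|q_k|$, we obtain (3.3) and (3.4). For (3.2), either $|q_k|\ge c\gamma_k^2$ or $|q_k|\ge\gamma_k\Delta_k/2$. In the second case, $\Delta_k\ge c\min\{\sqrt{\rho_k},\sqrt{\gamma_k}\}\ge c\sqrt{\rho_k}$. □

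Without curvature, we get the usual trust region bound. The potential used below is suggested by Lemma 3.4 of [2].

**PROPOSITION 3.2.** *Under H1–H3, with step 3 and with or without the correction, $N(\epsilon)\le C\epsilon^{-2}$ for $\epsilon\le R_0$.*

*Proof.* By H1–H3, $V_k\le C\rho_k$. If $k$ triggers a halving, then $D_k\le2V_k$, and (3.1)–(3.2) give $\gamma_k\le CR_k$. Therefore $R_k\ge c\epsilon$ and $D_k\ge c\epsilon^2$ for $k<N(\epsilon)$.

By (2.2)–(2.3), the quantity $L_k+E_k/2$ falls by at least $D_k/4$ if $k$ does not trigger a halving. If it does, the increment is at most $-D_k/4+CR_k$. The sum of $R_k$ over the triggering indices is at most $4R_0$. As $L_k+E_k/2$ is bounded below, $\sum_kD_k\le C$. □

For the rest of this section we assume H1–H4 and use no correction. The next three lemmas hold under both update rules. The first records the effect of the cylinder.

**LEMMA 3.3.** *If $R_0$ is small, then*

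$$\|\delta_k\|+\|x_{k+1}-x_k\|\le C\sqrt{\rho_k}, \tag{3.5}$$
$$\gamma_{k+1}\le\omega_k+C\rho_k\le\omega_k+\gamma_k/4, \tag{3.6}$$
$$V_k\le D_k/4+C\rho_k^{3/2}. \tag{3.7}$$

*Proof.* By H4, $\kappa\|\delta_k\|^2\le3\rho_k$. By H3, $\|x_{k+1}-x_k^+\|\le C\rho_k$. This proves (3.5).

By (2.4),

$$\nabla_xL(x_k^+,\lambda_k)=-\mu_k\delta_k+(I-P(x_k))B_k\delta_k+O(\|\delta_k\|^2).$$

Apply $P(x_k^+)$ and use $\|P(x_k^+)(I-P(x_k))\|\le C\|\delta_k\|$. We get $\|g_p(x_k^+)\|\le\omega_k+C\rho_k$. Since $g_p$ is Lipschitz, (3.6) follows.

Next, write

$$V_k=[L(x_{k+1},\lambda_{k+1})-L(x_k^+,\lambda_{k+1})]+(\lambda_{k+1}-\lambda_k)^Th(x_k^+).$$

An expansion at $x_{k+1}$ bounds the bracket by $C(\gamma_{k+1}\rho_k+\rho_k^2)$. By (3.5), $\gamma_{k+1}\le\gamma_k+C\sqrt{\rho_k}$ and the last term is at most $C\rho_k^{3/2}$. So $V_k\le C\gamma_k\rho_k+C\rho_k^{3/2}$. Finally, (3.1)–(3.2) give $\gamma_k\rho_k\le C\sqrt{R_0}\,D_k$. □

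Put $a_k=R_k^{1/2}\gamma_k^{3/2}$. An iteration that gains much less than $a_k$ must contract the projected gradient, and cannot follow a large increase of it.

**LEMMA 3.4.** *There is $c_1>0$ such that, if $R_0$ is small and $D_k<c_1a_k$, then $\gamma_{k+1}\le\gamma_k/2$ and, when $k\ge1$, $\gamma_k\le4\gamma_{k-1}$.*

*Proof.* If $\gamma_{k+1}>\gamma_k/2$, then $\omega_k\ge\gamma_k/4$ by (3.6), and (3.3) gives $D_k\ge ca_k$.

Suppose now that $\gamma_k>4\gamma_{k-1}$. By (3.6), $\omega_{k-1}-\gamma_{k-1}\ge\gamma_k/2$. By (3.5), both $\|\delta_{k-1}\|$ and $\|x_k-x_{k-1}\|$ are at most $C\sqrt{R_k\gamma_k}$. Taking the inner product of (2.4) with the step, we find

$$\frac{\delta_{k-1}^TB_{k-1}\delta_{k-1}}{\|\delta_{k-1}\|^2}\le-\frac{\omega_{k-1}-\gamma_{k-1}}{\|\delta_{k-1}\|}\le-c\sqrt{\gamma_k/R_k}.$$

This negative curvature is still present at $x_k$, because $W$ is Lipschitz:

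$$\mu_k\ge-\lambda_{min}(W(x_k))\ge c\sqrt{\gamma_k/R_k}-C\sqrt{R_k\gamma_k}\ge\tfrac c2\sqrt{\gamma_k/R_k}.$$

Now (3.4) gives $D_k\ge ca_k$. □

Call $k$ *productive* if $D_k\ge c_1a_k$. The productive iterations pay for all the others.

**LEMMA 3.5.** *If $R_0$ is small, then $\sum_kR_k^{1/2}\gamma_k^{3/2}\le C$.*

*Proof.* Take a maximal block of consecutive unproductive indices, starting at $j$. By Lemma 3.4, the sum of $a_k$ over the block is at most $2a_j$. If $j\ge1$, then $j-1$ is productive and $a_j\le8a_{j-1}$. Hence, for every $K$,

$$\sum_{k<K}a_k\le2a_0+\frac{17}{c_1}\sum_{k<K}D_k.$$

Since $L_{k+1}-L_k=V_k-D_k$ and $\rho_k^{3/2}\le R_0a_k$, (3.7) gives

$$\tfrac34\sum_{k<K}D_k\le L_0-L_K+CR_0\sum_{k<K}a_k.$$

Insert this into the previous inequality. For small $R_0$, the last sum is absorbed on the left. □

The last lemma limits how far step 3 can shrink the cylinder. The reason is that a halving needs two consecutive iterations with very little decrease.

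**LEMMA 3.6.** *If $R_0$ is small and $k\ge1$ triggers a halving in step 3, then $\gamma_{k+1}\le CR_k^5$.*

*Proof.* We first claim that, for a fixed $C_1$ and small $R_0$,

$$D_j\le C_1\rho_j^{3/2}\quad\Longrightarrow\quad\gamma_j\le CR_j^3\ \text{ and }\ \gamma_{j+1}\le CR_j\gamma_j. \tag{3.8}$$

The minimum in (3.2) cannot be $\sqrt{\rho_j}$, as this would give $\gamma_j\le CR_j\gamma_j$. So $\gamma_j^2\le C(R_j\gamma_j)^{3/2}$, which is the first conclusion. By (3.3), $\omega_j\le C\rho_j$, and (3.6) gives the second.

By (2.3) and (3.7), $E_k+D_k\le C\rho_k^{3/2}\le CR_0a_k$. Thus (3.8) applies to $k$, and $k$ is unproductive. Lemma 3.4 and (3.1) then give $\rho_k\le C\rho_{k-1}$.

If $V_{k-1}>D_{k-1}/2$, then $D_{k-1}\le C\rho_{k-1}^{3/2}$ by (3.7). Otherwise, (2.2) gives $D_{k-1}\le2E_k\le C\rho_{k-1}^{3/2}$. So (3.8) also applies to $k-1$, and

$$\gamma_{k+1}\le CR_k\gamma_k\le CR_k^2\gamma_{k-1}\le CR_k^5.\qquad□$$

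**THEOREM 3.7.** *Assume H1–H4, and that no correction is used.*

*(i) With step 3, if $R_0$ is small, then*
$$N(\epsilon)\le C\,(\epsilon^{-8/5}+R_0^{-1/2}\epsilon^{-3/2}).$$

*(ii) With step 3′, for every $R_0\le r_0/2$, we have $\sum_k\gamma_k^{3/2}\le CR_0^{-1/2}$. In particular, $N(\epsilon)\le CR_0^{-1/2}\epsilon^{-3/2}$.*

*Proof.* (i) By Lemma 3.6, $R_k\ge\min\{R_0/2,c\epsilon^{1/5}\}$ for $k<N(\epsilon)$. Now apply Lemma 3.5.

(ii) Let $\hat R$ be a small constant. If $k_1$ is the first index with $R_{k_1}\le\hat R$, the counter is zero when iteration $k_1$ begins. Lemma 3.5, applied from $k_1$ on, gives $\sum_{k\ge k_1}\rho_k^{3/2}\le C\hat R<1$. So there is no further halving, and $\sum_{k\ge k_1}\gamma_k^{3/2}\le C\min\{R_0,\hat R/2\}^{-1/2}$.

While $R_k>\hat R$, it takes a bounded number of values. For each value, the sum of the $\rho_k^{3/2}$ is at most $1+r_0^{3/2}$, and $\gamma_k\le C\rho_k$. These iterations therefore contribute at most $C$ to $\sum_k\gamma_k^{3/2}$. □

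## 4. Lower bounds on curved constraints.

We now construct a run that first drives $\rho_{max}$ down to order $\epsilon^{1/5}$, and then follows a long coiled path with slope of order $\epsilon$.

### 4.1. Tools.

Suppose a quadratic polynomial $T_a$ is attached to each point $a$ of a set in $\mathbb R^d$. Two points $a,b$ are *compatible* if

$$\|\nabla^j(T_a-T_b)\|\le C\|a-b\|^{3-j}\quad\text{at $a$ and at $b$},\qquad j=0,1,2.$$

Up to a change of $C$, it is enough to check this at one of the two points. Whitney's extension theorem [16, Chapter VI, Theorem 4] states the following. If all pairs are compatible and all $\|\nabla^jT_a(a)\|\le C$, then some $F\in C^2(\mathbb R^d)$ has Taylor polynomial $T_a$ at each $a$. Moreover, $F$, $\nabla F$, $\nabla^2F$ and the Lipschitz constant of $\nabla^2F$ are bounded in terms of $C$ and $d$.

We use a *chain argument*. Suppose that consecutive points of a finite chain are compatible, and that the length $l$ of the chain is at most a constant times the distance between its ends. Then the ends are compatible, with a constant independent of the number of points. Indeed, a link of length $l'$ contributes $O(l'\,l^{2-j})$ to the $j$th derivative of the difference.

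Assouad [1] proved that $[0,1]$ with the metric $|t-t'|^\alpha$, $0<\alpha<1$, embeds bi-Lipschitz in $\mathbb R^j$ when $j>1/\alpha$. So we may fix a constant $\beta$ and a curve $\Gamma:[0,1]\to\mathbb R^4$ with $\Gamma(0)=0$ and

$$4|t-t'|^{1/3}\le\|\Gamma(t)-\Gamma(t')\|\le\beta|t-t'|^{1/3}. \tag{4.1}$$

Finally, let $x^*$ be a regular feasible point and $d=n-m$. Let the columns of $Z$ be an orthonormal basis of the null space of $\nabla h(x^*)$, and put $w(x)=Z^T(x-x^*)$. Then $(w,h)$ is a coordinate system near $x^*$. Let $X(w)$ be the nearby feasible point with coordinates $(w,0)$. The tangent vectors at $X(w)$ are $\delta=X'(w)s$, with $\|\delta\|^2=s^TG(w)s$. The matrix $G$ is Lipschitz and $G(0)=I$.

### 4.2. Prescribing a run.

For the rest of this section, $h$ is fixed and satisfies H1, H2 and H4, and $d\ge9$. Constants may depend on $h$ and on the parameters of step 4, but not on $R_0$ or $\epsilon$. All iterates will have $\|w\|=O(R_0^{1/2}+\theta^{1/3})$, where $\theta$ is a small constant. We write $o(1)$ for quantities that tend to zero uniformly as $R_0,\theta\to0$.

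Let $\nu_i=\nabla^2h(x^*)[Ze_i,Ze_i]$ for $i=1,2$. By the intermediate value theorem, we can rotate the first two columns of $Z$ so that $\|\nu_1\|=\|\nu_2\|=\nu$. By H4, $\nu>0$, and

$$Q(s)=\|\nabla^2h(x^*)[Zs,Zs]\|/\nu$$

is comparable to $\|s\|^2$ and smooth for $s\ne0$. We look for an objective of the form

$$f(x)=F(w(x))-\Lambda(w(x))^Th(x),\qquad\Lambda(w)=2(w^{(1)}\nu_1+w^{(2)}\nu_2)/\nu^2,$$

multiplied by a fixed cutoff function equal to $1$ near $x^*$. Superscripts in parentheses denote components. Every vertical step will be the exact restoration $x\mapsto X(w(x))$, which satisfies H3.

Let $x=X(w)$ and $g=\nabla F(w)$. Then $\lambda(x)=\Lambda(w)+\lambda^0$, where $\lambda^0=O(\|g\|)$ depends only on $w$ and $g$. For $\delta=X'(w)s$,

$$L(x+\delta,\lambda(x))=F(w+s)+(\lambda^0-\Lambda(s))^Th(x+\delta).$$

The model and the vertical increase are therefore

$$q=g^Ts+\tfrac12s^THs,\qquad V=(\Lambda(s)-\lambda^0)^Th(x+\delta). \tag{4.2}$$

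Here $H=\nabla^2F(w)+K(w,g)$, and the matrix $K(w,g)=O(\|g\|)$ depends only on $w$ and $g$.

A *script* is a finite list of triples $(w_k,g_k,H_k)$. Its steps $s_k=w_{k+1}-w_k$ determine $\delta_k$, $q_k$ and $V_k$. We attach to $w_k$ the polynomial with gradient $g_k$, Hessian $H_k-K(w_k,g_k)$ and value $F_k$, where

$$F_0=0,\qquad F_{k+1}=F_k+q_k+V_k. \tag{4.3}$$

With $M=\sqrt{\xi/\kappa}$, our scripts will have three properties.

**S1.** $\|H_k\|\le C$, $\|g_k\|\le C\|s_k\|$, $\|H_{k+1}-H_k\|\le C\|s_k\|$ and $\|g_{k+1}-g_k-H_ks_k\|\le C\|s_k\|^2$.

**S2.** $\frac15\le Q(s_k)/(\sigma\|g_k\|)\le\frac32$ for some $\sigma$ with $\nu\sigma/2\le R_k\le2\nu\sigma$.

**S3.** One of the following holds.
- (a) $H_k$ is positive definite and $s_k=-H_k^{-1}g_k$.
- (b) $\delta_k$ solves (2.1) for $\Delta=\|\delta_k\|$. For $\Delta\ge\|\delta_k\|/\alpha_R$, every solution either has norm at least $M\|\delta_k\|$, or equals $t\delta_k+o(\|\delta_k\|)$ with $t\ge\min\{1/\alpha_R,1.9\}$.

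The first lemma turns a script into a run.

**LEMMA 4.1.** *S1 implies that $V_k=O(\|s_k\|^3)$ and that consecutive points are compatible. If $F$ has the attached Taylor polynomials and S1–S3 hold, then $\rho_k$ and the initial $\Delta$ can be chosen so that step 4 accepts $\delta_k$ at $X(w_k)$, with $D_k=|q_k|$.*

*Proof.* The first assertion follows from (4.2) and (4.3), since $K=O(\|s_k\|)$ at both ends of step $k$. Equation (4.3) also gives $D_k=|q_k|$, so $\delta_k$ passes the ratio test.

Choose $\rho_k=\frac12\|h(x_k+\delta_k)\|=(\frac\nu4+o(1))Q(s_k)$. Since $n_p(x_k)=(1+o(1))\|g_k\|$, S2 puts $\rho_k/(R_kn_p(x_k))$ within $o(1)$ of $[\frac1{40},\frac34]$. So $\rho_k$ is admissible, and $\delta_k$ passes the cylinder test.

In case (a), $\delta_k$ is the first trial step. In case (b), choose the initial radius of the form $\|\delta_k\|\alpha_R^{-j}$. Let $\delta'$ be a trial step for one of the radii larger than $\|\delta_k\|$. If $\|\delta'\|\ge M\|\delta_k\|$, then H4 gives $\|h(x_k+\delta')\|\ge\xi\|\delta_k\|^2>2\rho_k$. Otherwise $\|h(x_k+\delta')\|=(t^2+o(1))2\rho_k>2\rho_k$. So every such $\delta'$ is rejected. □

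### 4.3. A cycle that halves the cylinder.

A cycle has a parameter $\sigma$ and two axes $\{i,i'\}=\{1,2\}$. The first cycle starts at $w=0$ with $\sigma=R_0/\nu$. Each later cycle halves $\sigma$ and exchanges the axes.

We describe an iteration by three vectors $p,b,\hat s\in\mathbb R^d$. With $G=G(w_k)$, we set

$$g_k=-G^{1/2}p,\qquad H_k=G^{1/2}\operatorname{diag}(b)G^{1/2},\qquad s_k=G^{-1/2}\hat s.$$

Then $\gamma_k=\|p\|$, and (2.1) amounts to minimizing $-p^T\hat s+\frac12\hat s^T\operatorname{diag}(b)\hat s$ over $\|\hat s\|\le\Delta$. Since $G^{1/2}$ is Lipschitz, it is enough to check S1 for $(-p,\operatorname{diag}(b),\hat s)$. We always take $b_3=1$.

*Descent.* For $0\le t\le\sqrt\sigma$, put

$$v=1-t/\sqrt\sigma,\qquad\Pi(t)=(\sigma^5+t^2)v.$$

Starting from $t=0$, use $p=\Pi(t)e_i$, $b_i=-\Pi'(t)$ and $\hat s=\ell e_i$. While $v>\sigma$, take $\ell=\frac12\sqrt{\sigma\Pi(t)}$ and replace $t$ by $t+\ell$. At the first point with $v\le\sigma$, take the Newton step $\ell=\Pi(t)/b_i$, which ends the descent.

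The entries $b_j$ with $j\ne i,3$ vary affinely with $t$. They go from their values at the end of the previous cycle to the value $\sigma^3$ at the last point of the descent. In the first cycle they equal $\sigma^3$ throughout.

*Two hops.* Keep $b$ fixed and take two Newton steps, that is, steps with $p=\operatorname{diag}(b)\hat s$:

$$\hat s=\sigma^2e_{i'}+\sigma^3e_3,\qquad\text{and then}\qquad\hat s=\sigma^{5/2}e_{i'}+\sigma^4e_3.$$

**LEMMA 4.2.** *A sequence of cycles satisfies S1–S3. Each cycle has length $O(\sqrt\sigma)$ and $\gamma_k\ge\sigma^5/2$. Under step 3, its last iteration triggers a halving and no other does.*

*Proof.* While $v>\sigma$, we have $\Pi\le(1+\sigma^4)\sigma v$ and $-\Pi'\le\Pi/(\sqrt\sigma v)$. Hence

$$\ell\le0.51\sqrt\sigma\,v,\qquad b_i\ell\le0.51\,\Pi.$$

The other entries of $b$ are positive. So the solution for radius $\Delta$ is $\min\{\Delta,\Pi/b_i\}e_i$ if $b_i>0$, and $\Delta e_i$ otherwise. This gives S3(b).

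The descent reaches a point with $0.49\sigma\le v\le\sigma$ after finitely many steps. There, up to factors $1+o(1)$, we have $b_i=\sqrt\sigma$, $\Pi=\sigma v$ and $\ell=\sqrt\sigma\,v$. This step and the hops satisfy S3(a). Up to such factors, the hops have $\|p\|=\sigma^3$ and $\|p\|=\sigma^4$. The bounds on the length and on $\gamma_k$ are now clear.

Up to $o(1)$, the ratio in S2 is $1/4$ in the descent, $v/\sigma$ at its last step, and $1$ in the hops. Since $\|p\|\le C\sigma$, this also gives $\|p\|\le C\|\hat s\|$.

Inside the descent, the rest of S1 follows from $|\Pi''|\le4$ and from the fact that the inherited entries $b_j$, $j\ne3$, are $O(\sqrt\sigma)$. The three Newton steps have lengths of order $\sigma^{3/2},\sigma^2,\sigma^{5/2}$. The gradients that follow them have orders $\sigma^3,\sigma^4,\sigma^5$, as S1 requires. Between two cycles, $b$ changes by $O(\sigma^3)$.

It remains to follow step 3. In the descent,

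$$D_k\ge\tfrac12\Pi\ell\ge c\ell^3/\sigma>2V_k,$$

so there is no halving. By (2.2), the last step of the descent leaves $E_k\ge c\sigma^{7/2}$ at the first hop.

In a hop of length $\ell$, we have $\lambda^0=o(\ell)$, $\Lambda(s)=2\ell\nu_{i'}/\nu^2+o(\ell)$ and $h(x+\delta)=\frac12\ell^2\nu_{i'}+o(\ell^2)$. Hence $V_k=(1+o(1))\ell^3$. Up to factors $1+o(1)$, the two hops therefore have

$$(D_k,V_k)=(\tfrac12\sigma^6,\sigma^6)\qquad\text{and}\qquad(D_k,V_k)=(\sigma^8,\sigma^{15/2}).$$

The first hop does not satisfy (2.3), but it resets $E$ to zero. The second then satisfies (2.3). So $R_k=\nu\sigma$ throughout a cycle, except that $R_k=2\nu\sigma$ at the first iteration of each later cycle. This completes S2. □

### 4.4. A long coil.

Let $0<r\le\sqrt\sigma$. The curve $\tau\mapsto\Gamma(r^3\tau)/r$ also satisfies (4.1). Average its translates against a fixed smooth kernel supported in $[0,\beta^{-3}]$. The result $\hat\Gamma$ is within distance $1$ of that curve, and its first three derivatives are bounded by absolute constants. For $0\le\tau\le r^{-3}/2$, define

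$$\zeta(\tau)=(0,0,0,\hat\Gamma(\tau),\cos\tau,\sin\tau,0,\dots,0)\in\mathbb R^d.$$

Using the circle when $|\tau-\tau'|\le1$, and (4.1) otherwise, we get

$$\|\zeta(\tau)-\zeta(\tau')\|\ge\tfrac12\min\{|\tau-\tau'|,|\tau-\tau'|^{1/3}\}. \tag{4.4}$$

Fix an entry point $w_*$ and numbers $b_1,b_2,b_3\in[0,1]$. Put $G_*=G(w_*)$ and

$$S=G_*^{1/2}\operatorname{diag}(b_1,b_2,b_3,0,\dots,0)G_*^{1/2}.$$

The *coil* consists of the points

$$w_j=w_*+rG_*^{-1/2}(\zeta(\tau_j)-\zeta(\tau_0)),\qquad\tau_j=(j+1)\sqrt\sigma,\qquad0\le j\le J=\lfloor\theta r^{-3}\sigma^{-1/2}\rfloor.$$

We use the same formula to define the auxiliary steps $s_{-1}$ and $s_J$. All steps have length of order $r\sqrt\sigma$ and satisfy $Ss_j=0$. Define

$$\mu_j=\frac{Q(s_j)}{\sigma\|s_j\|},\qquad g_j=-\mu_{j-1}G(w_j)s_{j-1},\qquad y_j=-G(w_j)(\mu_js_j-\mu_{j-1}s_{j-1}),$$

$$H_j=S+A_j,\qquad A_j=\frac{y_js_j^T+s_jy_j^T}{\|s_j\|^2}-\frac{(y_j^Ts_j)s_js_j^T}{\|s_j\|^4}.$$

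**LEMMA 4.3.** *If $\nu\sigma/2\le\rho_{max}\le\nu\sigma$, the coil satisfies S1–S3. On it, $cr^2\le\gamma_j\le Cr^2$, no iteration triggers a halving in step 3, and all pairs of points are compatible.*

*Proof.* The vector $s_j/(r\sqrt\sigma)$ is the value at $\tau_j$ of a function that is bounded, is bounded away from zero, and has two bounded derivatives. The same then holds for $\mu_js_j/r^2$. This gives the bounds on $\gamma_j$, and shows that the ratio in S2 is $1+o(1)$.

It also shows that $y_j/(r^2\sqrt\sigma)$ is bounded and changes by $O(\sqrt\sigma)$ at each step. Hence $A_j=O(r)$ and $A_{j+1}-A_j=O(\|s_j\|)$. Since $A_js_j=y_j$,

$$g_j+H_js_j=-\mu_jG(w_j)s_j=g_{j+1}+O(\|s_j\|^2). \tag{4.5}$$

Together with $r\le\sqrt\sigma$, this proves S1.

The number $\mu_j$ has order $r/\sqrt\sigma$, so $\|A_j\|=o(\mu_j)$. For $1\le t\le2M$, the matrix $H_j+(\mu_j/t)G(w_j)$ is therefore positive definite, and

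$$s(t)=-\big(H_j+(\mu_j/t)G(w_j)\big)^{-1}g_j$$

gives the unique solution of (2.1) for the radius equal to its own length. By (4.5), $s(1)=s_j$ and $s(t)=ts_j+o(\|s_j\|)$. These solutions cover all radii from $\|\delta_j\|$ to $M\|\delta_j\|$. A solution for a larger radius has norm at least $M\|\delta_j\|$, since otherwise it would be a second solution for the radius $M\|\delta_j\|$. This proves S3(b).

By (2.5), $D_j\ge c\|s_j\|^3/\sigma>2V_j$, so there is no halving.

Pairs with $|\tau_j-\tau_l|\le1$ are compatible by (4.4) and the chain argument. For the other pairs, $\|w_j-w_l\|\ge cr|\tau_j-\tau_l|^{1/3}\ge cr$. Each step changes $F$ by $O(r^3\sqrt\sigma)$, so $|F_j-F_l|\le Cr^3|\tau_j-\tau_l|$. The gradients are $O(r^2)$, the Hessians are $S+O(r)$, and $S(w_j-w_l)=0$. So these pairs are compatible too. □

Joining the two pieces shows that Theorem 3.7 is sharp.

**THEOREM 4.4.** *Let $h$ satisfy H1, H2 and H4 and have a feasible point, and let $n-m\ge9$. There are positive constants $\xi'$, $c$ and $\bar R$ with the following property. For $R_0\le\bar R$ and every sufficiently small $\epsilon$, there are an objective and a run of Algorithm 2.1, satisfying H1–H3 with constant $\xi'$, for which*

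$$N(\epsilon)\ge c\,\epsilon^{-8/5}.$$

*With step 3′, the same holds with the bound $cR_0^{-1/2}\epsilon^{-3/2}$.*

*Proof.* Run a number of cycles. Let $\sigma$ be the parameter of the last one and $w_*$ the point reached by its second hop. Attach a coil at $w_*$, with this $\sigma$, with $r=\sigma^{5/2}$, and with the last values of $b_1,b_2,b_3$. The second hop is a Newton step of length of order $r$. It is followed by a gradient $O(r^2)$ and by a change $O(r)$ of the Hessian. So S1 holds at the junction.

Let $\Sigma(s)$ be the sum of the first three components of $G_*^{1/2}s$. Then $\Sigma(s_k)\ge\|s_k\|/2$ for the steps of the cycles, and $\Sigma(s_j)=0$ for the steps of the coil. By the chain argument, any two points up to $w_*$ are compatible. If $a$ precedes $w_*$ and $a'$ lies on the coil, then

$$\|w_*-a\|\le2\Sigma(w_*-a)=2\Sigma(a'-a)\le C\|a'-a\|.$$

So the chain argument also applies to $a,w_*,a'$. Thus all pairs are compatible. The values $F_k$ are bounded, since the cycles have bounded total length and the coil changes $F$ by $O(\theta)$.

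Whitney's theorem now provides $F$, with bounds independent of $R_0$ and of the number of cycles. By Lemmas 4.1–4.3, DCI can follow the whole script. It then makes at least $J\ge c\sigma^{-8}$ iterations, all with $\gamma_k\ge c_2\sigma^5$ for some constant $c_2$. Choose the number of cycles so that $\epsilon<c_2\sigma^5\le32\epsilon$.

For step 3′, use the coil alone, with $w_*=0$, $S=0$, $\sigma=R_0/\nu$ and $r=C\sqrt\epsilon$. On it, $\sum_j\rho_j^{3/2}\le CJr^3\sigma^{3/2}\le C\theta\sigma<1$. So there is no halving, and $N(\epsilon)\ge J\ge cR_0^{-1/2}\epsilon^{-3/2}$. □

## 5. Flat directions and the second order correction.

In this section we only assume that $h$ is $C^2$ near a regular feasible point $x^*$ and that $d=n-m\ge6$. Fix a unit tangent vector $v$ at $x^*$. It is an *asymptotic direction* if $\nabla^2h(x^*)[v,v]=0$. We use step 3 and two assumptions.

**A1.** Each vertical step consists of finitely many Gauss–Newton steps $x\leftarrow x-\nabla h(x)^\dagger h(x)$, possibly none.

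**A2.** Either $R_0>2\cdot10^4\|\nabla^2h(x^*)[v,v]\|$, or the correction is used at every step.

If $v$ is asymptotic, A2 holds for every $R_0>0$.

Split $w=(z,u,y)\in\mathbb R^4\times\mathbb R\times\mathbb R^{d-5}$, choosing $Z$ so that $v$ is the $u$ axis. The iterates will jump back and forth along this axis across a parabolic valley, while $z$ advances slowly along $\Gamma$.

Let $\{\epsilon_k\}$ be positive and nonincreasing, with $\sum_k\epsilon_k^2\le1$. Put

$$t_k=\sum_{j\ge k}\epsilon_j^2,\qquad z_k=\Gamma(t_k),\qquad\ell_k=\epsilon_k^{2/3},\qquad u_k=(-1)^k\sqrt{\epsilon_k}.$$

On the box $\mathcal B_k=\{(z,u):\|z-z_k\|\le\ell_k,\ |u|\le2\sqrt{\epsilon_k}\}$, prescribe

$$\Phi(z,u)=At_k+\tfrac12\ell_k\|z-z_{k+1}\|^2+\tfrac12\epsilon_k(u-u_{k+1})^2,$$

where $A$ is an absolute constant to be chosen. On $\mathcal B_k$ we have $\Phi-At_k=O(\ell_k^3)$, $\nabla\Phi=O(\ell_k^2)$ and $\nabla^2\Phi=O(\ell_k)$. For $j>k$, (4.1) shows that the distance between $\mathcal B_k$ and $\mathcal B_j$ is at least $2(t_k-t_j)^{1/3}\ge2\ell_k$. So all pairs are compatible, and $\Phi$ extends to $\mathbb R^5$ with absolute bounds.

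Define

$$\psi(w)=y-u^2e_1,\qquad F(w)=\tfrac12\|\psi(w)\|^2+500\,\Phi(z,u). \tag{5.1}$$

Let $f(x)$ be $F(w(x))$ times a fixed cutoff function of $w$ equal to $1$ near $0$. Then $f$ satisfies its part of H1 with a constant that depends only on $d$.

Given $\theta\in(0,1)$, let $k_0$ be an index such that

$$t_{k_0}\le\theta\qquad\text{and}\qquad\epsilon_{k+1}\ge(1-\theta)\epsilon_k\ \text{ for }k\ge k_0. \tag{5.2}$$

Now $o(1)$ refers to $\theta\to0$, uniformly in $k\ge k_0$ and in the sequence. For $0<\alpha\le1$, let $U_k(\alpha)$ be the set of points of the coordinate neighborhood of $x^*$ at which

$$\|z-z_k\|<\alpha\ell_k,\quad|u-u_k|<\frac{\alpha\sqrt{\epsilon_k}}{10},\quad\|\psi+4\epsilon_ke_1\|<\alpha\epsilon_k,\quad\|h\|<13R_0\epsilon_k.$$

These sets are open and nonempty, and lie within $o(1)$ of $x^*$. The algorithm moves from each of them to the next.

**LEMMA 5.1.** *Assume A1–A2, and let $\theta$ be small, $k\ge k_0$ and $\rho_{max}=R_0$. A vertical step from $U_k(2/3)$ ends in $U_k(1)$, where $\|g_p\|\ge2\epsilon_k$. The next horizontal step accepts its first trial point, which lies in $U_{k+1}(2/3)$, and this iteration does not trigger a halving.*

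*Proof.* Near $x^*$ we have $\nabla h(x)Z=o(1)$. On $U_k(1)$, $\|\nabla F\|=\|\psi\|+o(\epsilon_k)$. Hence $\lambda(x)=o(\epsilon_k)$, and both $\|g_p\|$ and $n_p$ lie in $[2\epsilon_k,6\epsilon_k]$. Every admissible cylinder radius therefore satisfies

$$2\cdot10^{-4}R_0\epsilon_k\le\rho\le6R_0\epsilon_k. \tag{5.3}$$

Each Gauss–Newton step at least halves $\|h\|$, so these steps have total length $O(\epsilon_k)$. They lie in the range of $\nabla h^T$, so they change $w$ by $o(\epsilon_k)$. Thus the vertical step stays in $U_k(1)$, and it changes $F$ by $o(\epsilon_k^2)$.

At $x\in U_k(1)$, parametrize the tangent vectors by $s=Z^T\delta$, so that $\delta=Zs+o(\|s\|)$. Introduce the scaled variables

$$s_z=\ell_k\hat s_z,\qquad s_u=\sqrt{\epsilon_k}\,\hat s_u,\qquad s_y-2us_ue_1=\epsilon_k\hat s_y,$$

$$\hat z=(z_{k+1}-z)/\ell_k,\qquad\hat u=(u_{k+1}-u)/\sqrt{\epsilon_k},\qquad\hat\psi=\psi/\epsilon_k.$$

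Then $\psi(w+s)=\epsilon_k(\hat\psi+\hat s_y-\hat s_u^2e_1)$, and

$$\frac q{\epsilon_k^2}=500\big(\tfrac12\|\hat s_z\|^2-\hat z^T\hat s_z+\tfrac12\hat s_u^2-\hat u\hat s_u\big)+\tfrac12\|\hat s_y\|^2+\hat\psi^T\hat s_y-\hat\psi^{(1)}\hat s_u^2+o(1)\|\hat s\|^2.$$

The last term is the quadratic form that comes from $\lambda^T\nabla^2h$. Here $\|\hat z\|\le\beta+1$, $1.9-o(1)\le|\hat u|\le2.1$ and $-5\le\hat\psi^{(1)}\le-3$. So the scaled model is uniformly convex, and its minimizer is

$$\hat s_z=\hat z+o(1),\qquad\hat s_y=-\hat\psi+o(1),\qquad\hat s_u=\frac{500\,\hat u}{500-2\hat\psi^{(1)}}+o(1).$$

This step has length $o(1)<\Delta_{min}$, so it is the first trial step. We have $|\hat s_u-\hat u|\le0.05$ and $|\hat s_u^2-4|\le0.6$. The correction, if used, changes $w$ by only $o(\epsilon_k)$. Hence $x_+$ satisfies the first three inequalities that define $U_{k+1}(2/3)$.

Since $\delta=\sqrt{\epsilon_k}(\hat s_uv+o(1))$,

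$$\|h(x+\delta)-h(x)\|\le\big(2.3\,\|\nabla^2h(x^*)[v,v]\|+o(1)\big)\epsilon_k.$$

With the correction, $\|h(x_+)-h(x)\|=o(\epsilon_k)$. By A2 and (5.3), in either case $\|h(x_+)\|\le2\rho<13R_0\epsilon_{k+1}$.

The multiplier terms in the Lagrangian are $o(\epsilon_k^2)$. On $U_k(1)$, $|F-500At_k|\le C\epsilon_k^2$. The horizontal decrease is thus at least $(500A-C)\epsilon_k^2$, while $|q|\le C\epsilon_k^2$, with $C$ absolute and independent of $A$. Fix $A$ so that the decrease is at least $|q|+\epsilon_k^2$. Then the step is accepted. By the second paragraph of the proof, the next vertical increase is $o(\epsilon_k^2)$, so (2.3) fails. □

**THEOREM 5.2.** *Let $n-m\ge6$ and assume A1–A2. There is $\theta>0$, independent of $\{\epsilon_k\}$, with the following property. If (5.2) holds, then every run of Algorithm 2.1 on the objective (5.1) that starts in the open set $U_{k_0}(2/3)$ converges to $x^*$ and has $\gamma_k\ge2\epsilon_{k_0+k}$ for all $k$. In particular:*

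*(i) for each small $\epsilon$, some such objective gives $N(\epsilon)\ge\frac\theta2\epsilon^{-2}$;*

*(ii) one objective, independent of $R_0$, gives $N(\epsilon)\ge c\,\epsilon^{-2}/\log^2(1/\epsilon)$ for all small $\epsilon$.*

*Proof.* The main assertion follows from Lemma 5.1 by induction. For (i), take $\epsilon_k=\epsilon$ for $k\le\frac\theta2\epsilon^{-2}$, followed by a geometric tail with ratio $1-\theta$. Then (5.2) holds with $k_0=0$ when $\epsilon$ is small. For (ii), take $\epsilon_k=1/(\sqrt{k+4}\,\log(k+4))$, which satisfies (5.2) for every $\theta$ when $k_0$ is large. □

For compact constraints, the results combine into a classification. Suppose that $h$ is $C^3$, that $\mathcal T$ is compact, and that the feasible set is nonempty and regular. Let $N^*(\epsilon)$ be the supremum of $N(\epsilon)$ over all objectives and all runs of Algorithm 2.1 that satisfy H1–H3.

**COROLLARY 5.3.** *In this setting, let $n-m\ge9$. Fix $r_0$ and $\Delta_{max}$ small enough, then $\xi$ large enough, and then $R_0$ small enough. As $\epsilon\to0$,*

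$$N^*(\epsilon)=\begin{cases}\Theta(\epsilon^{-8/5})&\text{if the feasible set has no asymptotic direction,}\\ \Theta(\epsilon^{-2})&\text{otherwise.}\end{cases}$$

*If the correction is used at every step, then $N^*(\epsilon)=\Theta(\epsilon^{-2})$ in both cases.*

*Proof.* By compactness, $h$ satisfies H1 and H2. If there is no asymptotic direction, then for small $r_0$ the quantity $\|\nabla^2h(x)[v,v]\|$ is bounded away from zero over unit tangent vectors at points of $\mathcal T$. Taylor's formula gives H4 for small $\Delta_{max}$, and Theorems 3.7 and 4.4 apply. The other statements follow from Proposition 3.2 and Theorem 5.2. □

For example, in $\mathbb R^n$ with $n\ge10$, the exponent is $8/5$ for the constraint $\sum_ix_i^2=1$ and $2$ for the constraint $\sum_ix_i^4=1$.

## 6. Conclusions.

On curved constraints, a thin trust cylinder regularizes the horizontal step and improves the worst-case complexity of DCI with exact steps. Two other parts of the algorithm work against this effect. The update of $\rho_{max}$ raises the exponent from $3/2$ to $8/5$, a loss that step 3′ avoids. The second order correction, used at every step, raises it to $2$.

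Our bounds count iterations, and not the trial steps or restoration steps inside them. We have not determined:

- the exponents when the feasible set has small dimension;
- the effect of truncated conjugate gradient steps, which the implementation in [2] uses;
- whether $8/5$ is attained under the particular rules for $\rho$ and $\Delta$ of that implementation. Theorem 4.4 uses the freedom that Algorithm 2.1 leaves in these choices, whereas Theorem 5.2 holds for all of them.
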